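# What Is the Target Sample Worth in PAC-Bayesian Domain Adaptation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Germain, Habrard, Laviolette and Morvant bound the target risk of a majority vote by its voters' disagreement on the target, plus a source error weighted by a divergence $\beta$. We determine how far this guarantee can be improved, and how much it owes to the unlabeled target sample. Suppose that some vote of KL complexity $K$ is correct on the source and unanimous on the target. With $m$ source examples and $n$ unlabeled target points, the minimax risk has order
$$\frac{\beta K}{m}+\min\Big\{\frac Kn,\ \frac{\beta K}{m}\ln\frac{em}{K}\Big\},$$
capped at one, provided $K\gtrsim\ln\ln m$. The target sample is thus worth exactly one logarithm. For learners that must return a linear classifier, it is worth a polynomial factor. With target margin $K^{-1/2}$ and $K\gtrsim\ln m$, it lowers the optimal risk from $\beta\sqrt{K/m}$ to $\beta K/m$, up to logarithms. Both results extend to all the divergences $\beta_q$ with $q>1$.

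## 1. Introduction

A model trained on the records of one hospital is often used at another, whose records are different and unlabeled. Most domain adaptation methods try to exploit such unlabeled data, for instance by estimating a distance between the marginals (Ben-David et al., 2010) or by reweighting the source examples (Cortes et al., 2010). Germain et al. (2016; 2020) proposed another use for them. Their analysis favors weighted votes whose members agree on the target points and seldom err together on the source. It leads to DALC, an algorithm for linear classifiers.

An upper bound cannot tell whether the target points were needed. We settle this question with matching lower bounds. As stated, the bound of Germain et al. gains at most a factor of two over one that ignores the target disagreement. We therefore study a stronger form, in which the source term is the zero-one error of the vote itself. The vote may then win on the source by an arbitrarily narrow majority, and needs a clear majority only on the target. This stronger form is valid, and we find the best rate that any learner can achieve under its assumptions. In the noiseless case, with density ratio at most $\beta$, the rates are as follows.

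| Output of the learner | No target sample | Large target sample |
|---|---|---|
| Any classifier (up to constants) | $\frac{\beta K}{m}\ln\frac{em}K$ | $\frac{\beta K}m$ |
| Linear classifier, target margin $K^{-1/2}$ (up to logarithms) | $\beta\sqrt{\frac Km}$ | $\frac{\beta K}m$ |

Our main contributions are the two lower bounds in the middle column, together with their extension to every $n$. The first hides the target in subspaces over $\mathbb F_2$. The second uses flows on a binary tree. Both hold under covariate shift with deterministic labels, and neither restricts computation.

Sections 2 and 3 give the setting and the known bounds. Section 4 states the minimax rate and proves the first lower bound, and Section 5 relates our results to earlier ones. Section 6 proves the matching guarantees. Section 7 treats linear classifiers.

## 2. Domain Adaptation Setting

Let $\mathcal S$ and $\mathcal T$ be the source and target distributions on $X\times\{-1,1\}$. A learner receives $m$ i.i.d. examples from $\mathcal S$ and, independently, $n\ge0$ i.i.d. unlabeled inputs from $\mathcal T$. It may be randomized.

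We assume that $\mathcal T$ has a density $\omega$ with respect to $\mathcal S$, so the out-of-support term of Germain et al. (2016) vanishes. Fix $q\in(1,\infty]$, and put $\kappa=1-1/q$ and $\beta_q=\|\omega\|_{L^q(\mathcal S)}$. By Hölder's inequality, every event $E$ satisfies
$$\mathcal T(E)\le\beta_q\,\mathcal S(E)^\kappa. \tag{1}$$

**Majority votes.** Let $\pi$ be a prior and $\rho$ a posterior on a set $\mathcal H$ of binary voters. Write
$$W_\rho(x,y)=\Pr_{h\sim\rho}\big(h(x)\ne y\big),\qquad \Delta_\rho=2W_\rho(1-W_\rho).$$
The function $\Delta_\rho$ is the probability that two independent voters disagree, and does not depend on $y$. On a domain $\mathcal D$, the *Gibbs risk*, *disagreement* and *joint error* are
$$R_{\mathcal D}(G_\rho)=\mathbf E_{\mathcal D}W_\rho,\qquad d_{\mathcal D}(\rho)=\mathbf E_{\mathcal D}\Delta_\rho,\qquad e_{\mathcal D}(\rho)=\mathbf E_{\mathcal D}W_\rho^2 .$$
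The majority vote $B_\rho$, with any fixed rule for ties, errs when $W_\rho>1/2$ and is correct when $W_\rho<1/2$. Hence $R_{\mathcal D}(B_\rho)\le2R_{\mathcal D}(G_\rho)$. Hats denote empirical averages.

**The minimax risk.** Call $(\mathcal S,\mathcal T)$ *$(K,\beta,d,r)$-admissible* if $\beta_q\le\beta$ and some posterior, called a *witness*, satisfies
$$\mathrm{KL}(\rho\|\pi)\le K,\qquad d_{\mathcal T}(\rho)\le d,\qquad R_{\mathcal S}(B_\rho)\le r .$$
We study
$$\mathfrak M=\sup_{X,\mathcal H,\pi}\ \inf_{\hat f}\ \sup_{(\mathcal S,\mathcal T)\text{ admissible}}\mathbf E\,R_{\mathcal T}(\hat f).$$
The learner $\hat f$ knows $\pi$ and all the parameters, and may return any classifier. Throughout, $m\ge K$ and
$$\Lambda=\ln(em/K).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which we have not optimized. We read $K/0$ as $\infty$.

## 3. Some Previous Bounds

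**Theorem 1** (Germain et al., 2016, Theorems 3 and 6). *Every posterior satisfies*
$$R_{\mathcal T}(G_\rho)\le\tfrac12d_{\mathcal T}(\rho)+\beta_q\,e_{\mathcal S}(\rho)^\kappa .$$
*Moreover, with probability at least $1-\delta$, every posterior satisfies*
$$R_{\mathcal T}(G_\rho)\lesssim\hat d_T(\rho)+\beta_\infty\hat e_S(\rho)+\Big(\frac{\beta_\infty}m+\frac1n\Big)\Big(\mathrm{KL}(\rho\|\pi)+\ln\frac2\delta\Big).$$

For the vote, the first inequality gives $R_{\mathcal T}(B_\rho)\le d_{\mathcal T}(\rho)+2\beta_qe_{\mathcal S}(\rho)^\kappa$. On the other hand, the second-order bound $R_{\mathcal S}(B_\rho)\le4e_{\mathcal S}(\rho)$ (Masegosa et al., 2020) and Equation (1) give
$$R_{\mathcal T}(B_\rho)\le4\beta_q\,e_{\mathcal S}(\rho)^\kappa .$$
The target disagreement therefore saves at most a factor of two. The reason is that a small joint error already forces near-unanimity on most of the source. A vote that is always correct, but only narrowly, has joint error close to $1/4$. Our definition of admissibility does not penalize such a vote on the source.

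## 4. A New Lower Bound for Domain Adaptation

Our first result describes $\mathfrak M$ in all its parameters at once.

**Theorem 2.** *Let $\beta\ge2$, $d,r\in[0,1]$, $n\ge0$ and $m\ge K\ge6\ln(e\Lambda)$. Then*
$$\mathfrak M\asymp\min\bigg\{1,\ \ d+\beta\Big(r+\frac Km\Big)^\kappa+\min\Big[\frac Kn,\ \beta\Big(\frac{K\Lambda}m\Big)^\kappa\Big]\bigg\}.$$

In this section we prove that the last term is necessary. The upper bounds are in Section 6, and the supplementary material treats the remaining, elementary terms.

**Controlling the divergence.** As in Ehrenfeucht et al. (1989), we place the unused mass on a known example $(x_0,+1)$, called the *anchor*.

**Lemma 3.** *Let $\mathcal T'\le N\mathcal S'$ be distributions that give no mass to $x_0$. Let $0<p\le1/4$, $\beta\ge2$ and $0\le\varepsilon\le\min\{1,\frac\beta3(p/N)^\kappa\}$. Then the domains*
$$\mathcal S=(1-p)\,\delta_{(x_0,+1)}+p\,\mathcal S',\qquad \mathcal T=(1-\varepsilon)\,\delta_{(x_0,+1)}+\varepsilon\,\mathcal T'$$
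*satisfy $\beta_q\le\beta$.*

*Proof.* At the anchor, $\omega\le4/3$. Elsewhere, $\omega$ is at most $\varepsilon N/p$ and has integral $\varepsilon$, so this part has $L^q$ norm at most $\varepsilon(N/p)^\kappa$. Thus $\beta_q\le4/3+\beta/3\le\beta$. ∎

**The hidden subspaces.** A vote of parity functions can be unanimous on a subspace and tied everywhere else. Its KL cost is proportional to the dimension of the subspace. The logarithm of the number of subspaces, however, is about the dimension times the codimension. We show that a learner with few target points must pay this larger price.

**Theorem 4.** *Let $\beta\ge2$, $m/K\ge2^{128}$, $K\ge6\ln(e\Lambda)$ and $d=r=0$. Then*
$$\mathfrak M\gtrsim\min\Big\{1,\ \frac Kn,\ \beta\Big(\frac{K\Lambda}m\Big)^\kappa\Big\}.$$
*This holds even if the source marginal is known and both domains share a deterministic labeling function.*

*Proof.* Set
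$$c=\big\lfloor\tfrac12\log_2(m/K)\big\rfloor,\qquad k=\lceil2\log_2c\rceil,\qquad L=\Big\lfloor\frac K{2k}\Big\rfloor,\qquad p=\frac{Lkc\,2^c}{8m}.$$
We have $c\ge64$, which gives $c\ge4k$ and $2^k\ge c^2\ge kc$. Also $\Lambda/2\le c\le\Lambda$, so $2k\le6\ln(e\Lambda)\le K$ and $K/4\le Lk\le K/2$. Since $c2^c\le4^c\le m/K$, we have $p\le1/4$. Put
$$\varepsilon=\min\Big\{1,\ \frac{Lk}{2n},\ \frac\beta3\big(p2^{-c}\big)^\kappa\Big\},\qquad M=\lceil16m^2/\varepsilon\rceil .$$
As $p2^{-c}\ge K\Lambda/(64m)$, it suffices to prove $\mathfrak M\ge\varepsilon/16$.

*The domains.* The input space $X$ consists of $x_0$ and the triples $(b,z,i)\in[L]\times\mathbb F_2^{2k+c}\times[M]$. We call $b$ the *block*. Independently for each block, draw a uniform subspace $V_b$ of dimension $2k$ and a uniform sign $\sigma_b$. Define $f(x_0)=1$, and $f(b,z,i)=\sigma_b$ when $z\in V_b$. All other values of $f$ are independent uniform signs.

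Let $\mathcal S'$ be uniform on all triples, and let $\mathcal T'$ be uniform on the triples with $z\in V_b$. Both are labeled by $f$. Lemma 3 with $N=2^c$ yields domains with $\beta_q\le\beta$.

*The witness.* For $a\in(\mathbb F_2^{2k+c})^L$ and $s\in\{-1,1\}^L$, define the voter
$$h_{a,s}(b,z,i)=s_b(-1)^{a_b\cdot z},\qquad h_{a,s}(x_0)=1 .$$
Let $\pi$ be the equal mixture of the uniform distribution on these voters and the uniform distribution on all binary functions on $X$. This prior does not depend on the random draws above.

Let $\rho_1$ be uniform on the $h_{a,s}$ with $s=\sigma$ and $a_b\in V_b^\perp$ for every $b$. Put
$$\rho=(1-\alpha)\rho_1+\alpha\delta_f,\qquad\alpha=\frac1{|X|+1}.$$
We have $\mathrm{KL}(\rho_1\|\pi)\le(L(2k+1)+1)\ln2$ and $\mathrm{KL}(\delta_f\|\pi)\le(|X|+1)\ln2$. By convexity,
$$\mathrm{KL}(\rho\|\pi)\le\big(L(2k+1)+2\big)\ln2\le2Lk\le K .$$
At the anchor, and whenever $z\in V_b$, we have $W_\rho=0$. If $z\notin V_b$, then $a_b\mapsto a_b\cdot z$ is a nonzero linear form on $V_b^\perp$, so $W_\rho=(1-\alpha)/2<1/2$. Hence $d_{\mathcal T}(\rho)=R_{\mathcal S}(B_\rho)=0$, and every pair that we draw is admissible.

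*Reduction to testing one sign.* We bound from below the probability of error on a test example from $\mathcal T$, averaged over the construction. Modify the experiment so that each source example with $z\notin V_b$ receives a fresh uniform label. The two experiments can be coupled to agree unless a triple occurs twice in the source sample. This has probability at most $m^2/M\le\varepsilon/16$. It thus suffices to prove that the error probability in the modified experiment is at least $\varepsilon/8$.

With probability $\varepsilon$, the test input lies in some block $b$. This block receives $n\varepsilon/L\le k/2$ unlabeled points on average, hence fewer than $k$ with probability at least $1/2$. Assume that both events occur. Condition on the test input, the unlabeled sample, and $(V_{b'},\sigma_{b'})$ for all $b'\ne b$.

Let $U$ be the span of the $z$-coordinates of the test input and of the unlabeled points in block $b$. Then $\dim U\le k$. As a function of $(V_b,\sigma_b)$, the likelihood of the conditioning data is proportional to $\mathbf 1[U\subseteq V_b]$. So $V_b$ is uniform among the $2k$-dimensional subspaces containing $U$, and the test label $\sigma_b$ is uniform and independent of $V_b$.

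Let $P_+$ and $P_-$ be the conditional laws of the source sample given $\sigma_b=+1$ and $\sigma_b=-1$. We will show that $\mathrm{TV}(P_+,P_-)\le1/2$. The learner then errs with conditional probability at least $1/4$, which gives the required $\varepsilon\cdot\frac12\cdot\frac14$.

*The second moment.* Let $P_0$ be the law of one source example when all labels in block $b$ are replaced by uniform signs. Given $(V_b,\sigma_b)$, the law of one example has density
$$1+\sigma_b\,y\,\mathbf 1\big[x\in\{b\}\times V_b\times[M]\big]$$
with respect to $P_0$. Let $V,V'$ be independent copies of $V_b$ under the conditioning. Put $k'=2k-\dim U\in[k,2k]$ and $J=\dim(V\cap V')-\dim U$. Then
$$1+\chi^2(P_\pm\|P_0^m)=\mathbf E\Big(1+\frac pL\cdot\frac{|V\cap V'|}{2^{2k+c}}\Big)^m\le\mathbf E\exp\Big(\frac{kc}8\,2^{J-k'}\Big). \tag{2}$$

The quotients $V/U$ and $V'/U$ are independent uniform subspaces of dimension $k'$ in a space of dimension $k'+c$. The first has at most $2^{k'j}$ subspaces of dimension $j$. Each of these lies in the second with probability
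$$\prod_{l=0}^{j-1}\frac{2^{k'}-2^l}{2^{k'+c}-2^l}\le2^{-cj}.$$
Since $k'\le c/2$, we obtain $\Pr(J\ge j)\le2^{-cj/2}$.

When $J=0$, the exponent in (2) is at most $kc2^{-k}/8\le1/8$. When $J=j\ge1$, it is at most $cj/8$. Indeed, $2^j/j$ is nondecreasing on the positive integers, so $2^{j-k'}\le j/k'\le j/k$. Therefore
$$1+\chi^2(P_\pm\|P_0^m)\le e^{1/8}+\sum_{j\ge1}2^{-cj/2}e^{cj/8}\le e^{1/8}+\sum_{j\ge1}e^{-cj/5}<\frac54 .$$
Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, both $P_+$ and $P_-$ are within $1/4$ of $P_0^m$. ∎

**Three regimes.** Take $q=\infty$, $d=r=0$ and $m\ge\beta K\Lambda$ in Theorem 2.

**(i)** For $n\le m/(\beta\Lambda)$, the target sample saves at most a constant factor.

**(ii)** For $m/(\beta\Lambda)\le n\le m/\beta$, the risk has order $K/n$. The term $\mathrm{KL}/n$, which enters Theorem 1 as an estimation error, is here a limit on every learner.

**(iii)** For $n\ge m/\beta$, the risk has order $\beta K/m$, and further unlabeled points do not improve the rate.

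## 5. Comparison With Related Works

### 5.1. On unlabeled target data

Hanneke and Kpotufe (2019) obtain minimax transfer rates for VC classes. Their lower bounds keep the marginals fixed, so they apply with or without unlabeled data. Ben-David and Urner (2012) assume realizability on the target only. There, unlabeled target points can replace labels, but the total sample size grows with the size of the input space. Our assumption lies between these two. The witness is correct on the source, but its complexity constrains the labels only where its majority is clear.

Ben-David et al. (2012) show that target data can be necessary when the output must belong to a given class, using targets that require different members of the class. In Section 7, a single linear classifier is perfect on the source and on every possible target. Source-only learning then succeeds, and we determine how much slower it is.

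### 5.2. On semi-supervised learning

Darnstädt et al. (2013) and Golovnev et al. (2019) prove gaps between learners that know the marginal and learners that do not, comparing them one marginal at a time. Göpfert et al. (2019) construct families on which unlabeled data improve minimax rates. The gap in Theorem 2 is caused by the change of domain. If $\mathcal S=\mathcal T$, half of the source inputs can serve as a target sample, and the gap disappears.

### 5.3. On logarithmic factors

Uniform margin bounds for votes require a logarithm (Grønlund et al., 2019), which a better algorithm can avoid (Larsen and Ritzert, 2022). Theorem 4 applies to all algorithms. In multi-group learning with every group realizable, Bergam et al. (2026) find a logarithm for simultaneous guarantees and none for a group fixed in advance. Our target is fixed in advance, and the logarithm comes from candidate targets that look realizable by chance.

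## 6. Matching PAC-Bayesian Guarantees

The upper bounds combine known tools. Both use the change of measure inequality $\mathbf E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\ln\mathbf E_\nu e^\varphi$. We first record a simple form of the bounds of Catoni (2007).

**Lemma 5.** *Let $\nu$ be a prior on predictors $g$. Let $\mathcal L(g)$ and $\hat{\mathcal L}(g)$ be the true and empirical means of a $[0,1]$-valued loss on $m$ i.i.d. examples. There are random variables $Z,Z'$ with $\mathbf Ee^Z\le1$ and $\mathbf Ee^{Z'}\le1$ such that, for all $\mu$,*
$$\mathbf E_\mu\mathcal L\le2\,\mathbf E_\mu\hat{\mathcal L}+\frac{2(\mathrm{KL}(\mu\|\nu)+Z)}m,\qquad \mathbf E_\mu\hat{\mathcal L}\le2\,\mathbf E_\mu\mathcal L+\frac{\mathrm{KL}(\mu\|\nu)+Z'}m .$$

*Proof.* Take $Z=\ln\mathbf E_\nu e^{m(\mathcal L/2-\hat{\mathcal L})}$ and $Z'=\ln\mathbf E_\nu e^{m(\hat{\mathcal L}-2\mathcal L)}$, and change measure. The moment bounds follow from $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$. ∎

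**With a target sample.** For $\lambda>0$ and $n\ge1$, define
$$F_\lambda(\rho)=8\,\hat d_T(\rho)+2\lambda\,\hat R_S(B_\rho)+\Big(\frac{6\lambda}m+\frac{16}n\Big)\mathrm{KL}(\rho\|\pi),$$
and let $\tau_\lambda=\mathbf E_{\mathcal S}(\omega-\lambda)_+$. The proof below uses truncated importance weights, but the learner never needs to know them.

**Theorem 6.** *With probability at least $1-\delta$, every posterior satisfies*
$$R_{\mathcal T}(G_\rho)\le F_\lambda(\rho)+\tau_\lambda+\Big(\frac{4\lambda}m+\frac8n\Big)\ln\frac3\delta .$$
*Moreover, every data-dependent $\hat\rho$ satisfies $\mathbf ER_{\mathcal T}(G_{\hat\rho})\le\mathbf EF_\lambda(\hat\rho)+\tau_\lambda$.*

*Proof.* Let $a=\min\{1,\omega/\lambda\}$, and abbreviate $\mathrm{KL}=\mathrm{KL}(\rho\|\pi)$. Then
$$R_{\mathcal T}(G_\rho)\le\lambda\,\mathbf E_{\mathcal S}[aW_\rho]+\tau_\lambda,\qquad\lambda\,\mathbf E_{\mathcal S}[a\Delta_\rho]\le d_{\mathcal T}(\rho).$$
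Apply Lemma 5 to the source losses $a\mathbf 1[h(x)\ne y]$ and $a\mathbf 1[h(x)\ne h'(x)]$, and to the target loss $\mathbf 1[h(x)\ne h'(x)]$. For pairs of voters, use $\mathrm{KL}(\rho^2\|\pi^2)=2\mathrm{KL}$. This gives
$$\begin{aligned}
\mathbf E_{\mathcal S}[aW_\rho]&\le2\,\hat{\mathbf E}_S[aW_\rho]+2(\mathrm{KL}+Z_1)/m,\\
\hat{\mathbf E}_S[a\Delta_\rho]&\le2\,\mathbf E_{\mathcal S}[a\Delta_\rho]+(2\mathrm{KL}+Z_2)/m,\\
d_{\mathcal T}(\rho)&\le2\,\hat d_T(\rho)+2(2\mathrm{KL}+Z_3)/n .
\end{aligned}$$
If $W_\rho\le1/2$ then $W_\rho\le\Delta_\rho$, and otherwise the vote errs. Hence $\hat{\mathbf E}_S[aW_\rho]\le\hat{\mathbf E}_S[a\Delta_\rho]+\hat R_S(B_\rho)$. Combining these inequalities,
$$R_{\mathcal T}(G_\rho)\le F_\lambda(\rho)+\tau_\lambda+\frac{2\lambda(Z_1+Z_2)}m+\frac{8Z_3}n .$$
Finally, $\Pr(Z_i>\ln(3/\delta))\le\delta/3$ by Markov's inequality, and $\mathbf EZ_i\le0$ by Jensen's. ∎

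For $\lambda=\beta_\infty$ we have $\tau_\lambda=0$. Since $\hat R_S(B_\rho)\le4\hat e_S(\rho)$, Theorem 6 implies the empirical bound of Theorem 1 up to constants.

**Corollary 7.** *Let the domains be $(K,\beta,d,r)$-admissible, and put $s=r+K/m$ and $\lambda=\beta s^{-1/q}$. Let $\hat\rho$ minimize $F_\lambda$, to within $\beta s^\kappa$, over a family of posteriors containing a witness. Then*
$$\mathbf ER_{\mathcal T}(B_{\hat\rho})\le16d+16\beta s^\kappa+32K/n .$$

*Proof.* For $q<\infty$ we have $\tau_\lambda\le\beta^q\lambda^{1-q}=\beta s^\kappa$, and for $q=\infty$ we have $\tau_\lambda=0$. Since $\lambda s=\beta s^\kappa$, a witness satisfies $\mathbf EF_\lambda(\rho)\le8d+6\beta s^\kappa+16K/n$. Apply Theorem 6 and $R_{\mathcal T}(B_{\hat\rho})\le2R_{\mathcal T}(G_{\hat\rho})$. ∎

**Without a target sample.** We sample committees of voters, as in Schapire et al. (1998), and combine them as specialists (Blum, 1997; Freund et al., 1997). Tosh and Hsu (2022) use specialists in a similar way for multi-group learning.

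A *committee* $g\in\mathcal H^j$ *announces* a label at $x$ if at least three quarters of its members vote for it. Start with the weights $\pi^j$, and process the source examples in order. At step $i$, let $f_i(x)$ be the label announced at $x$ by the larger total weight, with ties resolved as $+1$. If $f_i(x_i)\ne y_i$, multiply the weights of the committees announcing $y_i$ at $x_i$ by $3/2$, and those of the committees announcing $-y_i$ by $1/2$. Return a uniformly chosen $\hat f$ among $f_1,\dots,f_m$.

**Theorem 8.** *For every fixed posterior $\rho$ and every target,*
$$\mathbf ER_{\mathcal T}(\hat f)\le5\,d_{\mathcal T}(\rho)+6\beta_q\,s^\kappa,\qquad s=R_{\mathcal S}(B_\rho)+\frac{j\,\mathrm{KL}(\rho\|\pi)}m+e^{-j/8}.$$

*Proof.* Among the steps where the learner errs, let $A_+(g)$ and $A_-(g)$ count those where $g$ announces the correct label and the wrong label, respectively. On such a step the wrong side is at least as heavy, so the total weight does not increase. Thus $\mathbf E_{\pi^j}(3/2)^{A_+}2^{-A_-}\le1$, and a change of measure gives
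$$\ln(3/2)\,\mathbf E_{\rho^j}A_+\le j\,\mathrm{KL}(\rho\|\pi)+\ln2\;\mathbf E_{\rho^j}A_- . \tag{3}$$
If $W_\rho\le1/8$, a committee drawn from $\rho^j$ announces the correct label with probability at least $1/2$, by Markov's inequality. If $W_\rho\le1/2$, it announces the wrong label with probability at most $e^{-j/8}$, by Hoeffding's inequality.

Take expectations in (3). Since $f_i$ is independent of $(x_i,y_i)$ and $2/\ln(3/2)<5$, we obtain
$$\mathbf E\,\mathcal S\big(\hat f\text{ errs},\ W_\rho\le1/8\big)\le5s .$$
Let $E$ be the union of this event and $\{W_\rho>1/2\}$. Then $\mathbf E\,\mathcal S(E)\le6s$, so $\mathbf E\,\mathcal T(E)\le6\beta_qs^\kappa$ by (1) and concavity. Any error outside $E$ has $1/8<W_\rho\le1/2$, hence $\Delta_\rho>1/5$. Such examples have target mass at most $5d_{\mathcal T}(\rho)$. ∎

## 7. Specialization to Linear Classifiers

Even when the voters are linear, the learner of Theorem 8 need not return a linear classifier. DALC does return one. We now show that this requirement makes the target sample far more valuable.

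Let the inputs lie in the unit ball of a Euclidean space. Assume that $\beta_q\le\beta$, and that some unit vector $\mathbf w^*$ satisfies
$$y\,\mathbf w^*\!\cdot\mathbf x>0\quad\mathcal S\text{-a.s.},\qquad|\mathbf w^*\!\cdot\mathbf x|\ge K^{-1/2}\quad\mathcal T\text{-a.s.} \tag{4}$$
Thus the source is separable, and a margin is required only on the target. Let $\mathfrak M_{\rm lin}$ be the minimax risk over these pairs, in the worst dimension, for learners that return a classifier $\operatorname{sign}(\mathbf w\cdot\mathbf x+w_0)$. Since learners may be randomized, this covers the Gibbs risk of any learned posterior on linear voters.

**Theorem 9.** *Let $\beta\ge2$, $n\ge0$ and $m\ge K\ge1125\Lambda$, and put*
$$\Psi=\min\bigg\{1,\ \ \beta\Big(\frac Km\Big)^\kappa+\min\Big[\frac Kn,\ \beta\Big(\frac Km\Big)^{\kappa/2}\Big]\bigg\}.$$
*Then $\Psi/\Lambda^2\lesssim\mathfrak M_{\rm lin}\lesssim\Lambda\Psi$. For $n=0$, we have $\Psi/\Lambda\lesssim\mathfrak M_{\rm lin}\le\Psi$.*

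**Flows on a tree.** The lower bound needs a system of linear inequalities that cannot be satisfied even after discarding a small fraction of them. Consider the complete binary tree of depth $D\ge1$, with root $o$ and $N=2^D$ leaves. Let $|v|$ be the number of leaves in the subtree of $v$. A *flow* is a real function $\zeta$ on the nodes whose value at each internal node is the sum of its values at the two children. Call an internal node *bad* if $\zeta(v)\le0$, and a leaf *bad* if $\zeta(v)\le2\zeta(o)/N$.

**Lemma 10.** *Every flow satisfies $\sum_{v\text{ bad}}|v|\ge N/4$.*

*Proof.* If $\zeta(o)\le0$, the root is bad and we are done. Otherwise, every node with $\zeta\le0$ is bad. Mark the parent of each such node. Let $P$ be the set of marked nodes with no marked proper ancestor, and let $Q$ be the set of leaves with no marked ancestor.

Each node of $P\cup Q$ is the root or has an unmarked parent, so its value is positive. The subtrees of these nodes partition the leaves, so their values sum to $\zeta(o)$. Hence at most $N/2$ leaves of $Q$ have value above $2\zeta(o)/N$. At least $N/2$ leaves are therefore either bad members of $Q$ or descendants of $P$. The descendants of $P$ account for at most $2\sum_{\zeta(v)\le0}|v|$ leaves, and no member of $Q$ occurs in this sum. Thus $2\sum_{v\text{ bad}}|v|\ge N/2$. ∎

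**The lower bound.** We encode these inequalities as examples, and perturb the leaf examples by $N^2$ hidden signs. The signs make the source separable, but the source sample is too small to reveal most of them. The target lies on one root-to-leaf path, about which the source carries no information.

**Theorem 11.** *Under the assumptions of Theorem 9,*
$$\mathfrak M_{\rm lin}\gtrsim\frac1\Lambda\min\Big\{1,\ \frac K{\Lambda n},\ \beta\Big(\frac Km\Big)^{\kappa/2}\Big\}.$$

*Proof.* Let $D$ be the least integer with $4^D\ge256m/K$. Then $N=2^D\le32\sqrt{m/K}$ and $4\le D\le5\Lambda$. Put $L=\lfloor K/(225D)\rfloor$. We have $L\ge1$, hence $L\ge K/(450D)$. Let
$$\varepsilon=\min\Big\{1,\ \frac L{2n},\ \frac\beta3(4N)^{-\kappa}\Big\}.$$
It suffices to prove $\mathfrak M_{\rm lin}\ge\varepsilon/(64(D+1))$.

*The domains.* Let $\mathcal F$ be the space of flows, with the norm $\|\zeta\|^2=\sum_v\zeta(v)^2$. Let $\phi_v$ be the orthogonal projection onto $\mathcal F$ of the indicator of the node $v$. Then $\|\phi_v\|\le1$, and $\phi_v\cdot\zeta=\zeta(v)$ for every $\zeta\in\mathcal F$.

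The input space is the orthogonal sum of a line, spanned by the unit anchor $\mathbf x_0$, and $L$ blocks equal to $\mathcal F\oplus\mathbb R^{N^2}$. For each block $b$, draw independently a uniform leaf $\ell_b$ and a uniform vector $\xi^b\in\{-1,1\}^{N^2}$. For a node $v$ and an index $i\in[N^2]$, define the following vector of block $b$:
$$\psi_b(v,i)=\begin{cases}(\phi_v,\ 0)&\text{if $v$ is internal},\\[2pt]\big(\phi_v-\frac2N\phi_o,\ \xi^b_i\mathbf e_i\big)&\text{if $v$ is a leaf}.\end{cases}$$
Its norm is at most $3$.

To sample from $\mathcal S'$, draw independently and uniformly a block $b$, a depth in $\{0,\dots,D\}$, an index $i$ and a sign $y$. Draw $v$ uniformly at that depth, and return $(y\psi_b(v,i)/3,\ y)$. Define $\mathcal T'$ in the same way, except that $v$ is the node at that depth on the path from $o$ to $\ell_b$. Then $\mathcal T'\le N\mathcal S'$, and Lemma 3 with $p=1/4$ yields domains with $\beta_q\le\beta$.

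*The margin.* Let $\zeta_b$ be the indicator of the path from $o$ to $\ell_b$, and let $\bar\zeta(v)=|v|/N$. Both are flows of norm at most $\sqrt{D+1}$. Put
$$\mathbf w_b=\Big(\zeta_b+\bar\zeta,\ \frac4N\xi^b\Big).$$
The flow $\zeta_b+\bar\zeta$ equals $2$ at the root. At a leaf, the contribution $-4/N$ of the root therefore cancels the contribution $+4/N$ of $\xi^b$. For every node we obtain
$$\mathbf w_b\cdot\psi_b(v,i)=\zeta_b(v)+|v|/N .$$
This is positive everywhere, and at least $1$ on the path to $\ell_b$. The vector $\mathbf w=(1,\mathbf w_1,\dots,\mathbf w_L)$ satisfies
$$\|\mathbf w\|^2\le1+L\big(4(D+1)+16\big)\le25LD\le K/9 .$$
Hence $\mathbf w^*=\mathbf w/\|\mathbf w\|$ satisfies (4).

*The error.* Fix a block $b$. Let $I$ be the set of indices $i$ carried by the source leaf examples of this block. Then
$$\mathbf E|I|\le\frac m{4L(D+1)}\le\frac{113\,m}K\le\frac{N^2}2 .$$
With probability at least $1-n\varepsilon/L\ge1/2$, independently of $I$, no unlabeled point falls in block $b$. On this event, condition on both samples, the variables $(b,v,i,y)$ that generated them, and the learner's randomness. The output is now fixed. The leaf $\ell_b$ and the signs $(\xi^b_i)_{i\notin I}$ remain independent and uniform, since neither sample depends on them.

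Let $(\zeta,\mathbf u)\in\mathcal F\oplus\mathbb R^{N^2}$ be the component in block $b$ of the output's weight vector. Consider a test example from this block. Averaging over $\ell_b$, its node equals $v$ with probability $|v|/(N(D+1))$. By Lemma 10, this node is bad for $\zeta$ with probability at least $1/(4(D+1))$. Independently, its index lies outside $I$ with probability $1-|I|/N^2$.

When both events occur, $(\zeta,\mathbf u)\cdot\psi_b(v,i)\le0$ with probability at least $1/2$. For an internal node this always holds, and for a leaf it holds whenever $\xi_i^bu_i\le0$. Whatever its bias, the classifier then cannot label both $\psi_b(v,i)/3$ as positive and $-\psi_b(v,i)/3$ as negative. So it errs for at least one of the two values of $y$.

Averaging over the blocks, the expected target risk is at least
$$\varepsilon\cdot\frac12\cdot\frac1{4(D+1)}\cdot\Big(1-\frac{\mathbf E|I|}{N^2}\Big)\cdot\frac14\ \ge\ \frac\varepsilon{64(D+1)} .\qquad∎$$

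**The matching algorithms.** The two upper bounds come from a variant of DALC and from the Perceptron.

*Proof of Theorem 9.* The lower bounds follow from Theorem 11 and from construction (a) of the supplementary material.

For the first upper bound, take the prior $\mathcal N(0,\mathrm{Id})$ and the posteriors $\rho_{\mathbf w}=\mathcal N(\mathbf w,\mathrm{Id})$ on linear voters (Langford and Shawe-Taylor, 2002). Then $B_{\rho_{\mathbf w}}$ is the linear classifier with weight $\mathbf w$, the KL divergence is $\|\mathbf w\|^2/2$, and $W_{\rho_{\mathbf w}}$ is the standard Gaussian upper tail at $y\,\mathbf w\cdot\mathbf x/\|\mathbf x\|$. For $\mathbf w=\sqrt{2K\Lambda}\,\mathbf w^*$, the KL divergence is $K\Lambda$, the vote has zero source risk, and the target disagreement is at most $e^{-\Lambda}\le K/m$. By Corollary 7, with $K\Lambda$ in place of $K$, minimizing $F_\lambda$ over Gaussian posteriors gives
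$$\mathfrak M_{\rm lin}\lesssim\Lambda\big(\beta(K/m)^\kappa+K/n\big).$$

For the second, run the Perceptron once through the source sample. It starts from $0$ and adds $y_i\mathbf x_i$ to its vector $\mathbf w$ whenever $y_i\,\mathbf w\cdot\mathbf x_i\le0$. As in Novikoff (1962), the final vector has norm at most $\sqrt m$. Every update increases the inner product with $\mathbf w^*$. An update in the set $E=\{y\,\mathbf w^*\!\cdot\mathbf x\ge K^{-1/2}\}$ increases it by at least $K^{-1/2}$, so there are at most $\sqrt{Km}$ such updates. For a uniformly chosen iterate, the errors inside $E$ thus have expected source mass at most $\sqrt{K/m}$. Since $\mathcal T(E)=1$, Equation (1) and concavity give $\mathfrak M_{\rm lin}\le\beta(K/m)^{\kappa/2}$.

The better of the two learners achieves the claimed bounds. ∎

With the same Gaussian witness and $j=\lceil8\Lambda\rceil$, Theorem 8 gives a nonlinear learner of risk $O(\beta(K\Lambda^2/m)^\kappa)$ that uses no target point. The exponent $\kappa$ is therefore attainable either with a target sample or with a nonlinear output. With neither, the optimal exponent is $\kappa/2$.

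## 8. Conclusion

The source joint error in the bound of Germain et al. (2016) can be replaced by the error of the vote itself. The better of the resulting learner and a source-only learner is minimax optimal, up to universal constants. The unlabeled target sample removes exactly one logarithm for unrestricted learners, and doubles the exponent of the rate for learners with linear output.

Several questions remain open. Theorem 2 excludes $K\ll\ln\ln(m/K)$. Theorem 9 excludes $K\ll\ln(m/K)$ and leaves a polylogarithmic gap. Its lower bound also assumes that no extra unlabeled *source* points are available, as these would reveal the hidden signs. Finally, our results are statistical, and we do not claim that $F_\lambda$ can be minimized efficiently.

# Supplementary Material

## A. Three Elementary Lower Bounds

The following standard constructions apply for every $n$ when $m\ge K\ge6$. In each, the prior is uniform on the labelings of $X$ that give the anchor the label $+1$. The marginals are fixed, so unlabeled points carry no information.

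**(a) The complexity term.** Take $L=\lfloor K\rfloor-1$ inputs with independent uniform labels $\sigma_i$, and let $\mathcal S'=\mathcal T'$ be uniform on them. Apply Lemma 3 with $N=1$, $p=L/(4m)$ and $\varepsilon=\min\{1,\beta p^\kappa/3\}$. The point mass on the true labeling is a witness with $d=r=0$. A given input is absent from the source sample with probability at least $3/4$. The risk is therefore at least
$$3\varepsilon/8\gtrsim\min\{1,\beta(K/m)^\kappa\}.$$
Taking orthonormal inputs and $\mathbf w^*=(\mathbf x_0+\sum_i\sigma_i\mathbf x_i)/\sqrt{L+1}$ gives the same bound for $\mathfrak M_{\rm lin}$.

**(b) The source error.** Let $r>0$. Take $\mathcal S'$ uniform on $\{(x_1,+1),(x_1,-1)\}$, and take $\mathcal T'$ concentrated on $(x_1,\sigma)$ for a uniform sign $\sigma$. Apply Lemma 3 with $N=2$, $p=r/4$ and $\varepsilon=\min\{1,\beta(r/8)^\kappa/3\}$. The point mass on the voter predicting $\sigma$ at $x_1$ is a witness. The data are independent of $\sigma$, so the risk is at least $\varepsilon/2\gtrsim\min\{1,\beta r^\kappa\}$.

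**(c) The disagreement.** Let $\mathcal S=\mathcal T$ put mass $1-d$ on the anchor, and spread mass $d$ evenly over $2m$ inputs with a uniformly random labeling $f$. The posterior $(1-\frac1{2m})\pi+\frac1{2m}\delta_f$ has KL divergence at most $\ln2$ and disagreement at most $d/2$, and its vote is correct everywhere. A given input is absent from the source sample with probability at least $1/2$, so the risk is at least $d/4$.

## B. Proof of Theorem 2

We use the inequality $(u+v)^\kappa\le u^\kappa+v^\kappa$.

Constructions (a)–(c) give $\mathfrak M\gtrsim\min\{1,\ d+\beta(r+K/m)^\kappa\}$. If $m/K\ge2^{128}$, Theorem 4 supplies the remaining term, since $\mathfrak M$ is nondecreasing in $d$ and $r$. Otherwise $\Lambda\le90$, and that term is at most $90\beta(K/m)^\kappa$, which (a) already covers.

For the upper bound, Corollary 7 gives, when $n\ge1$,
$$\mathfrak M\lesssim d+\beta(r+K/m)^\kappa+K/n .$$
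Theorem 8 with $j=\lceil8\Lambda\rceil$ gives, for every $n$,
$$\mathfrak M\le5d+6\beta\,(r+10K\Lambda/m)^\kappa\lesssim d+\beta r^\kappa+\beta(K\Lambda/m)^\kappa .$$
Taking the smaller of the two bounds and using $\mathfrak M\le1$ completes the proof. ∎
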